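# Panel-Market: Deterministic, Truthful and Near-Optimal Resource Auctions with Subpolynomial Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deterministic truthful auctions for general network resources lose a logarithmic factor in social welfare, even when each request is small. With randomization, the same markets can be cleared almost optimally. This paper shows that the loss can be removed without randomization, in the offline setting, for bidders with arbitrary private valuations who answer demand queries.**

**Consider $n$ bidders, $m$ resources and any integer $D\ge1$. Suppose each capacity is at least $n^{1/D}(\log(nm)/\epsilon)^{O(D)}$ times the most that one bidder can use. We design *Panel-Market*, a deterministic and exactly truthful mechanism that always respects the capacities and obtains a $1-\epsilon$ fraction of the optimal welfare. For fixed $\epsilon$ and $m$ polynomial in $n$, a capacity ratio of $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$ suffices. The mechanism uses polynomially many queries and polynomial communication. The provider's internal computation is not polynomial.**

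***Index Terms*—Combinatorial Auctions, Resource Provisioning, Truthfulness, Derandomization, Range Avoidance**

## I. Introduction

An edge provider (EP) leases bandwidth and computing resources to application owners (AOs) through service-level agreements (SLAs). EA-Market, by Yu *et al.* [1], sells such leases at prices exponential in utilization. Under assumptions of small demands and bounded value densities, it is truthful in the bid value and has a logarithmic competitive ratio.

Its authors point out a gap. Offline provisioning has approximation schemes when incentives are ignored, but truthful schemes have had little success beyond knapsack-like problems. They therefore offer their online mechanism, run in a fixed order, as the best available truthful *offline* mechanism.

We ask whether this loss is necessary. We allow an AO to misreport not only her value, but also her delay bound, lease period, data sources and acceptable alternatives. In full generality this is a combinatorial auction with arbitrary valuations and large supply. To our knowledge, the best published deterministic ratio with polynomially many queries is $O(\log m)$ [3], even when the supply is a small power of $n$.

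We keep exponential prices, but let the exponent be the utilization *in excess of a schedule*. A good schedule yields near-optimal welfare. The difficulty is that the schedule must be learned from the bids, while no AO may influence her own prices. Different AOs thus face different schedules, which must jointly respect the capacities. Our contributions are as follows:

- We give a deterministic truthful $(1-\epsilon)$-approximation for arbitrary valuations with polynomially many demand queries (Theorem 1). The required capacity is $n^{o(1)}$ whenever $\log m$ and $1/\epsilon$ are $n^{o(1)}$. No bound on value ratios is needed.
- We use single-valued algorithms for *range avoidance*, from circuit complexity, to make the $n$ leave-one-out computations agree on few schedules. The sets of AOs that share a schedule have short descriptions.
- We give a pricing rule that tracks a schedule on all shortly described sets at once, so that the different schedules can be combined.

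Sec. II reviews related work. Sec. III gives the model and the main theorem. Sec. IV constructs the mechanism, and Sec. V analyzes it. Sec. VI concludes.

## II. Background and Related Work

### A. Truthful Auctions with Large Capacities

With $B$ copies of each of $m$ items, Bartal, Gonen and Nisan [3] obtain the deterministic ratio $O(Bm^{1/(B-2)})$ for arbitrary valuations. This is logarithmic at best. For single-minded bidders and unsplittable flow with logarithmic capacities, Briest, Krysta and Vöcking [4] approach the ratio $e$. Azar, Gamzu and Gutner [5] approach $e/(e-1)$, and show that a natural class of iterative algorithms cannot give an approximation scheme. Krysta, Telelis and Ventre [6] treat a constant number of distinct goods.

Near-optimal welfare is known under weaker guarantees. Lavi and Swamy [7] need only logarithmic supply, but their mechanism is randomized and truthful in expectation. Jointly private optimization gives approximate truthfulness [8]. Exact optimization for arbitrary valuations needs exponential communication [9].

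### B. Origins of the Techniques

The exponential potential is due to Awerbuch, Azar and Plotkin [2]. Learning an allocation from a sample [10] and following a spending plan [11] are established ideas in online allocation. Consensus estimates [12] and hat-guessing rules [13] have been used to design and derandomize revenue auctions, and they inspire our position-dependent thresholds.

Steps 2 and 3 of Lemma 4 reproduce Li's single-valued range-avoidance algorithm [16], which builds on Korten [14] and on Chen, Hirahara and Ren [15]. We combine it with a tournament search in the spirit of Cai [17]. We include the proofs because we need to know which inputs these algorithms rely on. We know of no earlier use of them in mechanism design.

## III. System Model

### A. Resource and Application Model

There are $n\ge2$ AOs and $m\ge2$ resources, each of capacity $B$. Bundles come from a finite set $\mathcal X\subset[0,1]^m$ containing $0$. Larger capacities can be scaled down to $B$. AO $i$ has an arbitrary private valuation $v_i:\mathcal X\to\mathbb R_{\ge0}$ with $v_i(0)=0$, and her utility is value minus payment. Let $\mu_i=\max_a v_i(a)$ and $\mu=\max_i\mu_i$. All input numbers are rational.

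**Example 1 (Edge leases):** A resource is a link, or a computing resource of a node, in one time slot. A bundle is the usage vector of a provisioning scheme, with rates on a finite grid. An AO values it by the best combination of her SLAs that it supports. All SLA terms are private.

**Example 2 (Multi-unit combinatorial auctions):** Take $\mathcal X=\{0,1\}^m$, with $B$ copies of each item.

A *plan* $x$ gives each AO a distribution over bundles. We write $x_{ie}\in[0,1]$ for her expected use of resource $e$, and $\mathrm{val}_i(x)$ for her expected value. Let $\mathrm{OPT}$ be the largest total value $\mathrm{val}(x)$ of a plan using at most $B$ of each resource. It bounds the welfare of every feasible allocation. Let $\mathrm{OPT}_{-i}$ be the same optimum without $i$.

### B. Auction Model

A *demand query* presents prices $p\ge0$. It returns a bundle maximizing $v_i(a)-p\cdot a$, with its value, under a fixed tie-breaking rule. An optimal plan can be found deterministically with polynomially many demand queries, by applying the ellipsoid method to the dual program [9], [18].

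A mechanism is *truthful* if, for all valuations of the others, no AO gains by reporting another valuation. As usual, this means dominant strategies for direct reports and an ex-post equilibrium for the interactive protocol. The stronger interactive notion of [19], [20] is not claimed.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/2]$, let $D\ge1$ be an integer, and suppose*
$$B\ \ge\ n^{1/D}\,\big(\log_2(nm)/\epsilon\big)^{CD}.$$
*Then there is a deterministic offline mechanism that is truthful, individually rational and charges nonnegative payments. On every profile it respects all capacities and has welfare at least $(1-\epsilon)\mathrm{OPT}$. The number of demand queries and the communication are polynomial in $n$, $m$ and the bit length of the input numbers, with degree independent of $D$ and $\epsilon$.* □

**Corollary 1.** *Let $\Lambda=\log_2(\log_2(nm)/\epsilon)$. The conclusion holds for $B\ge2^{C'(\sqrt{\Lambda\log_2 n}+\Lambda)}$, where $C'$ is an absolute constant.* □

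*Proof.* Take $D=\lceil\sqrt{(\log_2 n)/\Lambda}\,\rceil$. □

## IV. Panel-Market: Mechanism Design

### A. Preliminaries

We will obtain loads at most $(1+O(\epsilon))B$ and welfare $(1-O(\epsilon))\mathrm{OPT}$. Running that mechanism with capacity $B/(1+O(\epsilon))$ and a smaller $\epsilon$ gives Theorem 1. If $B\ge n$, every AO can have her favorite bundle for free. So assume $B<n$, and also $\mathrm{OPT}>0$.

Let $\nu=2^\lambda$ be the least power of two that is at least $nm$. Since $B<n$, we have $D\le\lambda$. Lemma 4 will define a number $q=O(\lambda^{15})$. Put $g=\lceil(\lambda/\epsilon)^{c}\rceil$, where the absolute constant $c$ is large enough that $g\ge\max\{q,\,300D,\,1000\lambda,\,1/\epsilon\}$ and that $g$ exceeds the absolute constants below. Table I lists the other parameters. For large $C$,
$$\lceil n^{1/D}\rceil Q^{120}\le B<n\le\nu,\qquad\text{and hence}\qquad \kappa\le\min\{\rho,J^{-3}\}.$$

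TABLE I: Parameters

| Symbol | Value | Role |
|---|---|---|
| $Q$ | $g^{6D}$ | Base size parameter |
| $\beta,\ \gamma,\ \xi$ | $Q^{-4},\ Q^{-15},\ Q^{-2}$ | Pricing, schedule and threshold accuracy |
| $K,\ J$ | $Q^{36},\ Q^{37}$ | Panel length, size of a small set of samples |
| $\rho$ | $1/(\lceil n^{1/D}\rceil Q^{60})$ | Sampling rate |
| $\kappa$ | $1/(\epsilon^2B)$ | Value share of a large AO |
| $P,\ N$ | $\nu^{20},\ \nu^{24}$ | Numbers of samples and panels |

The design has three ingredients. Small fixed *panels* of AOs each propose a schedule, and most proposals are close to one reference plan (Secs. IV-B and IV-C). Each AO is priced by a panel that does not contain her, chosen by a rule that gives few distinct answers (Secs. IV-D and IV-E). That rule may fail for members of the panels it relies on, so we first exclude panels that hold much value (Sec. IV-F).

### B. Samples, Panels and Tables

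A *sample* is a subset of $[n]$. A *panel* is a $K$-tuple of samples, and its *members* are the AOs in those samples. We fix $P$ samples and $N$ panels, identify them by their indices, and call them *objects*.

For a set $O$ of objects, let $\mathrm{cl}(O)$ be the set of samples that belong to $O$ or occur in a panel of $O$. Let $U(O',O)$ be the union of the samples in $\mathrm{cl}(O')\setminus\mathrm{cl}(O)$.

**Definition 1.** *A* basic set *is a prefix of $[n]$, or a set $U(O',O)$ with $|O'|,|O|\le Q$. A* description *$\sigma$ is a circuit with at most $Q^2$ arbitrary binary Boolean gates, whose inputs are membership bits of basic sets. It defines a* describable *set $C_\sigma\subseteq[n]$.* □

Describable sets are closed under complement. Every sample, and the member set of every panel, is basic. There are at most $2^{Q^2}$ names of basic sets, so there are at most $2^{3Q^4}$ descriptions. Each mentions at most $4Q^3$ objects.

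For a nonnegative array $x=(x_{ie})$, define its *table* by
$$T[x](\sigma,i,e)=\sum_{j\in C_\sigma,\ j<i}x_{je},\qquad i\in[n+1].$$
A table has at most $\exp(Q^5)$ entries, and $\|\cdot\|$ denotes the maximum norm. For a panel $t$, define $T_t[x]$ in the same way after deleting $t$ from all lists $O,O'$ in $\sigma$. This deletion changes $C_\sigma$ only at members of $t$.

**Lemma 1.** *The samples and panels can be chosen, independently of the valuations, so that:*

*(a) Each AO lies in $(1\pm\beta)\rho P$ samples. Each pair of AOs lies in at most $2\rho^2P$ samples.*

*(b) For every $y\in[0,1]^n$ of sum at most $B$, at most $\beta\rho P/m$ samples $S$ have $\sum_{i\in S}y_i>(1+\beta)\rho B$.*

*(c) For any $J$ or fewer samples, fewer than $J^2$ AOs lie in at least $D$ of them.*

*(d) Each sample occurs in at most $2KN/P$ panels. Any $h\le n$ panels contain at least $(K-2)h$ distinct samples.*

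*(e) Give each sample $S$ any nonnegative array $X^S$ using at most $B$ of each resource. Let $\bar x$ be the average of all $X^S$, and let $X^t$ be the average over panel $t$. Then all but $2^{-13}N$ panels satisfy $\|T_t[X^t]-T_t[\bar x]\|\le\gamma B/2$.* □

*Proof.* Put each AO in each sample independently with probability $\rho$. Fill each slot of each panel with an independent uniform sample. We show that each property fails with probability less than $1/10$. Property (a) and the first half of (d) follow from Chernoff bounds.

For (b), round $y$ up to multiples of $1/n$. This leaves at most $(n+1)^n$ vectors, each of sum at most $B+1$. For one vector, a sample violates the bound with probability at most $\exp(-\beta^2\rho B/20)\le\beta\rho/(2m)$. Too many samples do so with probability at most $\exp(-\beta\rho P/(6m))\le\exp(-\nu^{16})$. Take a union bound.

For (c), an AO lies in $D$ of the given samples with probability at most $(J\rho)^D\le1/(2n)$. Thus $J^2$ AOs do so with probability at most $2^{-J^2}$. There are at most $(P+1)^J$ collections of samples.

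If the second half of (d) fails for $h$ panels, then $2h$ of their slots repeat an earlier slot. This has probability at most $N^h(hK)^{2h}(hK/P)^{2h}\le\nu^{-8h}$. Sum over $h$.

For (e), fix the samples and round all array entries down to multiples of $1/n$. Each table entry changes by at most $1$, and at most $\exp(\nu^{22})$ choices of arrays remain. It suffices to treat these with the bound $\gamma B/4$.

Fix one choice and a set $\mathcal T$ of $h=\nu^{22}$ panel indices. Condition on the panels outside $\mathcal T$. Call $t\in\mathcal T$ *exposed* if it violates the bound at an entry whose description mentions no other panel of $\mathcal T$. Since $t$ itself is deleted in $T_t$, the sets defining these entries are fixed by the conditioning. The events are therefore independent. By Hoeffding's inequality, each has probability at most
$$2\exp(Q^5-\gamma^2K/8)\le N^{-2}.$$
The probability that some $\mathcal T$ is entirely exposed for some choice of arrays is at most $\exp(\nu^{22})N^hN^{-2h}$, which is negligible.

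Now suppose more than $2^{-13}N$ panels violate the bound. Choose a violated entry for each, and draw arcs to the other panels that its description mentions. Out-degrees are at most $4Q^3$, so the violators contain an independent set of size $2^{-13}N/(8Q^3+1)\ge h$. Any $h$ of its panels form an entirely exposed set. □

### C. The Reference Plan

For each sample $S$, compute an optimal plan for its members with capacity $(1+\beta)\rho B$. Scale the masses of its nonzero bundles by $1/((1+\beta)\rho)$, and call the result $X^S$. Define
$$\bar x=\frac1P\sum_SX^S,\qquad \bar x^{(i)}=\frac1P\sum_{S\not\ni i}X^S,\qquad Y_t=T_t[X^t].$$
We call $Y_t$ the *schedule* of panel $t$. It depends only on the valuations of the members of $t$. Also, $\bar x^{(i)}$ does not depend on $v_i$.

**Lemma 2.** *(a) $\bar x$ is a plan within capacity $B$, and $\mathrm{val}(\bar x)\ge(1-3\beta)\mathrm{OPT}$.*

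*(b) All but $(2^{-13}+2^{-14})N$ panels satisfy $\|Y_t-T[\bar x]\|\le\gamma B$.*

*(c) $\|T[\bar x]-T[\bar x^{(i)}]\|\le\gamma B$, and $\mathrm{val}(\bar x)-\mathrm{val}(\bar x^{(i)})\le\mu_i+2\rho\,\mathrm{OPT}$.* □

*Proof.* (a) Each $X^S$ uses at most $B$. By Lemma 1(a), each AO has mass at most $1$ in $\bar x$, and the remainder goes to the zero bundle. Let $x^*$ be optimal. By Lemma 1(b), its restriction to $S$ fits in capacity $(1+\beta)\rho B$ for all but $\beta\rho P$ samples. Each AO lies in at least $(1-2\beta)\rho P$ samples for which it fits. Hence $\mathrm{val}(\bar x)\ge\frac{1-2\beta}{1+\beta}\mathrm{OPT}$.

(b) By Lemma 1(b), at most $\beta\rho P$ samples use more than $2\rho B$ of some resource under $\bar x$. They occur in at most $2\beta\rho KN\le2^{-14}N$ panels. Every other panel has $\|T_t[\bar x]-T[\bar x]\|\le2K\rho B\le\gamma B/2$. Apply Lemma 1(e).

(c) The difference $\bar x-\bar x^{(i)}$ uses at most $2\rho B\le\gamma B$ of each resource. It gives mass at most $1$ to AO $i$, and at most $2\rho$ to every other AO. Its part on the others, divided by $2\rho$, is thus a feasible plan. □

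### D. Pricing Against a Schedule

Set $\eta=\beta/(11\gamma B)$ and $p_0=\beta\eta\mu\,3^{-Q^5}$. The *run of a schedule $Y$* visits all AOs in index order. AO $i$ takes her demanded bundle $a_i$ at the prices
$$p_{ie}=p_0\sum_{\sigma:\ i\in C_\sigma}\exp\Big(\eta\big[T[a](\sigma,i,e)-Y(\sigma,i,e)\big]\Big).\tag{1}$$
Each price is rounded up to a rational by a fixed rule, by a factor at most $\exp(\beta)$. The term $T[a](\sigma,i,e)$ involves only earlier AOs.

**Lemma 3.** *If $\|Y-T[\bar x]\|\le11\gamma B$, then for every describable set $C$ and every resource $e$,*
$$\sum_{i\in C}a_{ie}\le\sum_{i\in C}\bar x_{ie}+\beta B,\tag{2}$$
$$\sum_{i\in C}v_i(a_i)\ge\sum_{i\in C}\mathrm{val}_i(\bar x)-O(\beta)\mathrm{OPT}.\tag{3}$$
□

*Proof.* Write $d_i(\sigma,e)=T[a](\sigma,i,e)-T[\bar x](\sigma,i,e)$, and let
$$\Delta=11\gamma B+\eta^{-1}\ln(n\mu/p_0).$$
If $i\in C_\sigma$ and $d_i(\sigma,e)\ge\Delta$, then $p_{ie}\ge n\mu$, so $a_{ie}\le1/n$. The last AO with $d_i(\sigma,e)<\Delta$ adds at most $1$, and all later AOs together add at most $1$. Thus $d_{n+1}(\sigma,e)\le\Delta+2$. Since $\ln(n\mu/p_0)\le2Q^5$ and $\eta^{-1}=11Q^{-11}B$, this is at most $\beta B$. This proves (2).

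Let $p_i^*$ be the unrounded prices (1) with $T[\bar x]$ in place of $Y$. Then $\exp(-\beta)p_i^*\le p_i\le\exp(2\beta)p_i^*$. Define $\Phi_i=p_0\sum_{\sigma,e}\exp(\eta d_i(\sigma,e))$, so that $\Phi_1\le\beta\eta\mu$. For $a,x\in[0,1]$ and $\eta\le1$,
$$\exp(\eta(a-x))-1\le\eta(1+\eta)a-\eta(1-\eta)x.$$
Summing the increments of $\Phi$ and using $\Phi_{n+1}\ge0$ gives
$$(1-\eta)\sum_ip_i^*\cdot\bar x_i\le(1+\eta)\sum_ip_i^*\cdot a_i+\beta\mu.$$

Let $W=\sum_iv_i(a_i)$. Utility maximization gives both $\sum_ip_i\cdot a_i\le W$ and
$$\mathrm{val}(\bar x)\le W-\sum_ip_i\cdot a_i+\sum_ip_i\cdot\bar x_i.$$
As $\eta\le\beta$, the right side is at most $W+O(\beta)(W+\mu)$. Since $\mu\le\mathrm{OPT}$, we get $W\ge(1-O(\beta))\mathrm{OPT}$.

Finally, consider the plan that equals $\bar x$ on $C$ and $a$ outside $C$. By (2) for the complement of $C$, it uses at most $(1+\beta)B$. Its value is therefore at most $(1+\beta)\mathrm{OPT}$. Subtracting this from the lower bound on $W$ gives (3). □

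### E. Selecting a Panel

The next procedure takes a set $Z$ of *excluded* panels and a set $E$ of *hidden* panels. Its coins range over a finite set. The mechanism will enumerate them, and so stays deterministic.

**Lemma 4.** *There is a randomized procedure $\mathrm{Sel}(Z,E)$ that reads no schedule in $Z\cup E$ and returns a panel or $\bot$. It also marks at most $q=O(\lambda^{15})$ panels outside $Z\cup E$ as* touched*, including any returned panel. It has two properties.*

*(a) Fix the coins. If $E'\supseteq E$ contains no panel touched by $\mathrm{Sel}(Z,E)$, then $\mathrm{Sel}(Z,E')$ returns the same answer.*

*(b) Let $r=\gamma B$. Suppose all but $2^{-12}N$ panels lie outside $Z$ and have schedules within $r$ of some table $Y^*$. Then $\mathrm{Sel}(Z,\emptyset)$ returns one fixed panel $z$ with probability at least $0.99$, and $\|Y_z-Y^*\|\le9r$.* □

*Proof.* A *check* is a deterministic routine that reads some schedules outside $Z$ and accepts or rejects. It rejects as soon as it tries to read a hidden schedule. A *search* finds the first accepting check in a list, or reports that there is none. Our procedure is a sequence of searches, each determined by the coins and the earlier results. The touched panels are those read by the checks that the searches find.

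Enlarging $E$ keeps every rejecting check rejecting. It keeps a found check accepting if that check reads nothing in $E'$. This proves (a). We describe the searches and prove (b) with $E=\emptyset$.

*Step 1: bad tuples are compressible.* Identify the panels with the field of order $N$. Let $\ell=\log_2N$ and $s=4\ell$, and fix an $8$-dimensional $\mathbb F_2$-subspace $V$ of the field. Call $t$ *far from* $z\notin Z$ if $t\in Z$ or $\|Y_t-Y_z\|>2r$.

Fix $z\notin Z$ within $r$ of $Y^*$. At most $2^{-12}N$ panels are far from it. For any $t$ and a uniform nonzero field element $\alpha$, the coset $t+\alpha V$ contains a far panel other than $t$ with probability at most $1/2$.

Consider an $s$-tuple of panels with at least $s/2$ far entries. For some $\alpha$, at least $s/4$ entries are the unique far element of their coset. Encode the tuple by $z$, $\alpha$, an $s$-bit mask marking $s/4$ such entries, their cosets, and the other entries in full. This takes
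$$2\ell+s+s\ell-8(s/4)=s\ell-2\ell$$
bits. Put $b=s\ell-1$ and pad the code to $b$ bits. Decoding is a function $f:\{0,1\}^b\to\{0,1\}^{b+1}$ that reads $O(\ell)$ schedules, and outputs zero on malformed codes.

In every tuple outside the range of $f$, more than half of the entries therefore lie outside $Z$ and within $3r$ of $Y^*$. Given such a tuple, search for the first entry outside $Z$ that is within $6r$ of more than half of the entries, counting only entries outside $Z$. One exists. Since two majorities intersect, it is within $9r$ of $Y^*$. It remains to find one fixed tuple outside the range.

*Step 2: a canonical string.* Given $y_0\in\{0,1\}^b$, put $(y_j,c_j)=f(y_{j-1})$ for $j=1,\dots,b$, where $c_j$ is one bit. Define $F(y_0)=(y_b,c_1,\dots,c_b)\in\{0,1\}^{2b}$. From a string outside the range of $F$, search backwards for least preimages under $f$. One of these $b$ searches fails, and its target lies outside the range of $f$.

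Take a complete binary tree of height $2b+1$. Label its leaves by $b$-bit strings so that the sibling pairs list all of $\{0,1\}^{2b}$. Visit the internal nodes in post-order. Label each with the least $F$-preimage of its children's labels. As $F$ is not onto, this fails at a first node $u^*$. The labels of its children form our canonical string.

*Step 3: finding the string.* The *frontier* of an internal node $u$ consists of the highest nodes that precede $u$ in post-order. It has $O(b)$ nodes and includes both children of $u$. A *candidate* is an internal node $u$ with a labeling of its frontier. Applying $F$ downwards extends the labeling to all nodes preceding $u$. There are $2^{O(b^2)}$ candidates. The *true* candidate is $u^*$ with the labels of Step 2.

Compare two distinct candidates, at nodes $u\le u'$ in post-order, as follows.

- If they agree on the frontier of $u$, then $u<u'$, and the candidate at $u'$ wins.
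- Otherwise, start at the first disagreement there, and move to a disagreeing child for as long as possible. At an internal node, the smaller label wins. At a leaf, the correct label wins, with a fixed rule if neither is correct.

A comparison evaluates $F$ at most $O(b^2)$ times.

The true candidate beats every other. In the first case it cannot be the one at $u$, since its opponent's label of $u^*$ would be a preimage that does not exist. In the second case, it has either the correct leaf label or the lesser of two preimages of the same pair.

In each round, order the candidates uniformly at random and search for the first one that beats all earlier picks. No candidate beats itself. Stop when there is none. Each pick is uniform among the eligible candidates, so their expected number at least halves. After $O(b^2)$ rounds none remains with probability at least $0.99$. The true candidate stays eligible until picked, and none is eligible afterwards. So the last pick is then the true candidate.

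The procedure performs at most these $O(b^2)$ rounds. It applies the backward searches of Step 2 to the children's labels in the last pick, and then the search of Step 1. It returns $\bot$ if it obtains no tuple or no entry. The found checks read $O(b^7\ell)=O(\lambda^{15})$ schedules in total. □

### F. Excluding Valuable Panels

Define the *weight* and the *threshold* of AO $i$ by
$$w_i=\min\{\mathrm{val}_i(\bar x)/\mathrm{OPT},\ \kappa\},\qquad \theta_i=1+\sum_{j<i}w_j\in[1,2].$$
Write $w(S)$ for the total weight of a set. For $k=0,\dots,D$, let $\delta_k=g^{-4k}$ and give samples and panels the *scores*
$$\mathrm{sc}_k(S)=\frac{64\,w(S)}{\delta_k},\qquad \mathrm{sc}_k(t)=\sum_{S\in t}\min\Big\{\frac{w(S)}{\delta_k},\frac1{32}\Big\}.$$
Let $O_k(i)$ be the set of objects with $\mathrm{sc}_k\ge\theta_i$. These sets grow with $k$ and shrink with $i$.

The *level* of $i$ is the least $k<D$ such that $i\notin U(O_{k+1}(i),O_k(i))$, if one exists. A *class* $G$ consists of the AOs with the same level $k$ and the same set $O_k(i)$. Let $Z_G$ be the set of panels containing a sample of $\mathrm{cl}(O_k(i))$. Call $i$ *clear* if $\theta_i$ is more than $4\xi$ from every score.

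**Lemma 5.** *(a) There are at most $2g/\delta_k$ classes of level $k$, and at most $Q$ in all. Each class, and the set of clear AOs, has a description with $O(gQ)$ gates.*

*(b) The AOs that have no level or are not clear have total weight at most $2\epsilon$.*

*(c) Every class has $|Z_G|\le2^{-14}N$.*

*(d) If $G$ has level $k$ and $t\notin Z_G$, the members of $t$ in $G$ have total weight at most $2\delta_{k+1}$.* □

*Proof.* We first show that at most $g/\delta_k$ objects have $\mathrm{sc}_k\ge1/2$. By Lemma 1(c), the weights of any $J$ or fewer distinct samples sum to at most $D+J^3\kappa\le D+1$. So at most $128(D+1)/\delta_k$ samples qualify.

Take $h\le Q$ qualifying panels. By Lemma 1(d), at most $4h$ of their slots hold a sample that occurs more than once among them. These slots contribute at most $h/8$ to the sum of the scores. The other slots contribute at most $(D+1)/\delta_k$. Hence $h\le3(D+1)/\delta_k<Q$, which bounds the number of qualifying panels. The claim follows from $131(D+1)\le g$.

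(a) The sets $O_k(i)$ are nested in $i$, which bounds the number of classes. Over all $k$, at most $(D+1)g^{4D+1}<Q$ scores are at least $1/2$. Since $\theta_i$ is monotone, $[n]$ splits into at most $Q$ intervals on which all the sets $O_k(i)$ are constant. On each interval, a class is a Boolean combination of $D$ basic sets. The AOs that are not clear form at most $Q$ intervals.

(b) Let $O^*$ be the set of objects with $\mathrm{sc}_D\ge1/2$, so $|\mathrm{cl}(O^*)|\le KQ=J$. An AO without a level lies in $D$ distinct samples of $\mathrm{cl}(O^*)$. Such AOs weigh at most $J^2\kappa\le\epsilon$. The AOs whose thresholds lie within $4\xi$ of one score weigh at most $8\xi+\kappa$. Finally, $Q(8\xi+\kappa)\le\epsilon$.

(c) By Lemma 1(d), $|Z_G|\le2JKN/P\le2^{-14}N$.

(d) Let $S$ be a sample of $t$ containing some $i\in G$. Since $t\notin Z_G$, we have $S\notin\mathrm{cl}(O_k(i))$. The definition of level then gives $S\notin\mathrm{cl}(O_{k+1}(i))$. So both $\mathrm{sc}_{k+1}(S)$ and $\mathrm{sc}_{k+1}(t)$ are below $2$. The first bound shows that every such $S$ contributes its full $w(S)/\delta_{k+1}$ to the score of $t$. The second bound proves (d). □

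### G. The Mechanism

Algorithm 1 computes the offers to AO $i$. Let $E_i$ be the set of panels of which she is a member.

**Algorithm 1:** Panel-Market, offers to AO $i$

1. Offer every bundle at the flat price $\tau_i=\mathrm{OPT}_{-i}/(\epsilon B)$. If $\mathrm{OPT}_{-i}=0$, stop.
2. Estimate the weights by $\hat w_j=\min\{\mathrm{val}_j(\bar x^{(i)})/\mathrm{OPT}_{-i},\kappa\}$. From these, estimate $\theta_i$, all scores, the sets $O_k(i)$ and her level. Stop if an estimated score is within $2\xi$ of her estimated threshold, or if she has no estimated level. Otherwise let $Z$ be the excluded set of her estimated class.
3. Find the panel $z$ that $\mathrm{Sel}(Z,E_i)$ returns with probability at least $2/3$. Stop if there is none, or if $\|Y_z-T[\bar x^{(i)}]\|>10\gamma B$.
4. Simulate the run of $Y_z$ on AOs $1,\dots,i-1$, with $\mu$ replaced by $\max_{j\ne i}\mu_j$. Offer $i$ the resulting prices (1). We say that $i$ *follows* $z$.

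The default outcome for $i$ is her demanded bundle at the prices of Line 4. If the algorithm stopped earlier, it is the zero bundle for free. She instead buys her favorite bundle at price $\tau_i$ if that gives strictly more utility.

## V. Performance Analysis

### A. Economic Properties and Communication

**Lemma 6.** *Panel-Market is truthful and individually rational, charges nonnegative payments, and meets the query and communication bounds of Theorem 1.* □

*Proof.* Nothing in Algorithm 1 depends on $v_i$. In particular, $\mathrm{Sel}(Z,E_i)$ neither reads nor returns a panel containing $i$. She receives a utility-maximizing option from a menu that she cannot influence, and the zero bundle is always free.

The mechanism solves $P+n$ linear programs. It makes $n$ queries at zero prices and at most $n^2$ queries in Line 4. The prices (1) can be rounded to polynomial bit length, since $Q^5<n$ and the exponents have absolute value at most $n$. All remaining work needs no queries. □

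Call AO $i$ *large* if $\mu_i>\kappa\,\mathrm{OPT}$. There are at most $\epsilon^2B$ large AOs. Otherwise, giving $\lfloor\epsilon^2B\rfloor+1\le B$ of them their favorite bundles would exceed $\mathrm{OPT}$. Call $i$ *regular* if she is neither large nor the first AO attaining $\mu$. Write $a^z$ for the bundles in the run of $Y_z$.

**Lemma 7.** *Let $i$ be regular. If she passes Line 2, her estimated class is her true class. She passes it if she is clear and has a level. If she follows $z$, then Lemma 3 applies to $Y_z$, and her default bundle is $a_i^z$.* □

*Proof.* We have $(1-\kappa)\mathrm{OPT}\le\mathrm{OPT}_{-i}\le\mathrm{OPT}$ and $\mathrm{val}(\bar x^{(i)})\le\mathrm{OPT}_{-i}$. With Lemma 2(c), this gives
$$\sum_j|\hat w_j-w_j|\le(\kappa+2\rho)+\kappa\le4\rho.$$
Her threshold and all scores are thus estimated within $256K\rho/\delta_D\le\xi$. This proves the first two claims. Line 3 and Lemma 2(c) give $\|Y_z-T[\bar x]\|\le11\gamma B$. Finally, $\max_{j\ne i}\mu_j=\mu$, so Line 4 reproduces the run of $Y_z$. □

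### B. Few Schedules Are Followed

The next lemma is the step that keeps the required capacity below every fixed power of $n$.

**Lemma 8.** *Fix $Z$ and the coins of $\mathrm{Sel}$. There is a binary decision tree with at most $Q$ leaves, each of whose nodes asks whether an AO belongs to a given sample or panel. It gives up on at most $QJ^2$ AOs. On every other AO $i$, it outputs the answer of $\mathrm{Sel}(Z,E_i)$.* □

*Proof.* The tree maintains sets of panels $A\subseteq E\subseteq E_i$, initially empty. In one step, it runs $\mathrm{Sel}(Z,E)$ and asks in turn whether $i$ is a member of each touched panel. If she is in none, it outputs that run's answer, which is correct by Lemma 4(a).

Otherwise let $t$ be the first touched panel containing her. By Lemma 1(d), $t$ shares at most $2(|A|+1)$ samples with the panels of $A$. The tree asks about these samples in turn, and there are two cases.

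1. If she lies in one of them, add to $E$ all panels containing that sample.
2. If she lies in none, add $t$ to both $E$ and $A$.

The tree gives up after $2D$ steps. Each step has at most $1+q(4D+1)\le g^2$ outcomes, so there are at most $g^{4D}\le Q$ leaves.

Suppose the tree gives up on $i$. Then one case occurred at least $D$ times. The samples found in Case 1 are distinct, because touched panels lie outside $E$. Each occurrence of Case 2 puts $i$ in a sample that is new to $\mathrm{cl}(A)$. Either way, she lies in $D$ distinct samples of the final $\mathrm{cl}(A)$. This set is determined by the leaf and has size at most $2DK\le J$. By Lemma 1(c), fewer than $J^2$ AOs reach that leaf. □

For the analysis only, fix $g$ coin outcomes for each class $G$. We require that, for every $i\in G$, the frequencies of the following events are within $1/20$ of their probabilities:

- $\mathrm{Sel}(Z_G,E_i)$ returns the panel that $i$ follows, if she follows one;
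- $i$ is a member of a panel touched by $\mathrm{Sel}(Z_G,\emptyset)$.

Such outcomes exist by Hoeffding's inequality, since $4n\exp(-g/200)<1$.

### C. Feasibility

**Lemma 9.** *Every resource has load at most $(1+O(\epsilon))B$.* □

*Proof.* For each class $G$, take the $g$ trees of Lemma 8 for $Z_G$ and the fixed coin outcomes. Let the *cell* $C(G,z)$ consist of the AOs in $G$ on whom more than half of these trees output $z$. The cells are disjoint, and at most $Q\cdot gQ\le Q^3$ are nonempty. Each is describable, since it needs only $O(gQ)\le Q^2$ gates.

Suppose a regular AO in $G$ follows $z$. Then $\mathrm{Sel}(Z_G,E_i)$ returns $z$ on more than half of the fixed outcomes. She therefore lies in $C(G,z)$ unless some tree gives up on her. Over all classes, this happens to at most $Q^3J^2\le\epsilon B$ AOs.

Apply (2) to each nonempty cell $C(G,z)$ whose panel $z$ is followed by a regular AO. The default bundles of the remaining regular followers use at most
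$$\sum_{G,z}\Big(\sum_{i\in C(G,z)}\bar x_{ie}+\beta B\Big)\le B+Q^3\beta B\le(1+\epsilon)B$$
of resource $e$.

At most $\lceil\epsilon B\rceil$ AOs take the flat offer. Otherwise, take $\lceil\epsilon B\rceil+1$ of them, and let $i$ have the least $\mu_i$ among these. Then $\mathrm{OPT}_{-i}\ge\epsilon B\mu_i$. Hence $\tau_i\ge\mu_i$, and the offer gives her no positive utility, a contradiction.

Finally, at most $\epsilon^2B+1$ AOs are not regular. Each AO in these exceptional groups uses at most one unit of $e$, and all other AOs receive the zero bundle. □

### D. Social Welfare

**Lemma 10.** *The welfare is at least $(1-O(\epsilon))\mathrm{OPT}$.* □

*Proof.* Fix a class $G$ of level $k$. By Lemmas 2(b) and 5(c), Lemma 4(b) applies with $Z=Z_G$ and $Y^*=T[\bar x]$. Let $z_G$ be the resulting panel, so that $\|Y_{z_G}-T[\bar x]\|\le9\gamma B$.

For $i\in G$, let $\phi_i$ be the probability that she is a member of a panel touched by $\mathrm{Sel}(Z_G,\emptyset)$. Let $G^\circ$ consist of the clear AOs in $G$ for whom this happens on at most $g/5$ of the fixed outcomes. This set is describable with $O(gQ)$ gates.

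Every $i\in G^\circ$ has $\phi_i\le1/4$. By Lemma 4(a), $\mathrm{Sel}(Z_G,E_i)$ returns $z_G$ with probability at least $0.99-1/4>2/3$. By Lemma 2(c), this panel passes the test in Line 3. So each regular $i\in G^\circ$ follows $z_G$. She receives value at least $v_i(a_i^{z_G})$, since the flat offer can only increase her value.

Every clear $i\in G\setminus G^\circ$ has $\phi_i>1/8$. Touched panels lie outside $Z_G$, so Lemma 5(d) gives
$$\sum_{i\in G}w_i\phi_i\le2q\delta_{k+1}.$$
These AOs therefore weigh at most $16q\delta_{k+1}$. Summed over all classes, their weight is at most
$$\sum_{k<D}\frac{2g}{\delta_k}\cdot16q\delta_{k+1}=32Dq\,g^{-3}\le\epsilon.$$
With Lemma 5(b), the AOs outside all the sets $G^\circ$ weigh at most $3\epsilon$. Those among them who are not large have $\mathrm{val}_i(\bar x)=w_i\mathrm{OPT}$, and so contribute at most $3\epsilon\,\mathrm{OPT}$ to $\mathrm{val}(\bar x)$.

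A large AO has utility at least $\mu_i-\tau_i\ge(1-\epsilon)\mu_i$, whatever happens in Lines 2–4. She thus receives a $1-\epsilon$ fraction of her value in any run and in $\bar x$. At most one AO is neither large nor regular, and her value never exceeds $\kappa\,\mathrm{OPT}$.

The welfare is therefore at least
$$(1-\epsilon)\Big[\sum_G\sum_{i\in G^\circ}v_i(a_i^{z_G})+\sum_{\substack{i\text{ large}\\ i\notin\bigcup_G G^\circ}}\mathrm{val}_i(\bar x)\Big]-\kappa\,\mathrm{OPT}.$$
Apply (3) to each of the at most $Q$ sets $G^\circ$. The bracket is at least $\mathrm{val}(\bar x)-(3\epsilon+O(Q\beta))\mathrm{OPT}$. Lemma 2(a) completes the proof. □

Lemmas 6, 9 and 10, with the rescaling in Sec. IV-A, prove Theorem 1.

### E. Discussions

**Computation.** Theorem 1 bounds queries and communication, not running time. The EP finds the objects of Lemma 1 by exhaustive search, stores tables of superpolynomial size, and enumerates coin outcomes. Demand queries must also be exact, which is NP-hard for delay-bounded provisioning [1]. The constant $C$ is large, and we make no claim of practicality.

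**Capacity.** Our requirement is stronger than the logarithmic one that suffices with randomization [7]. The gap comes from Lemma 8. Its trees have $g^{O(D)}$ leaves, and depth $O(D)$ isolates few AOs only when the sampling rate is below $n^{-1/D}$. We prove no lower bound showing that this trade-off is necessary.

## VI. Conclusions

We gave a deterministic truthful offline mechanism with welfare $(1-\epsilon)\mathrm{OPT}$ for arbitrary valuations, using polynomially many demand queries. When $\log m$ and $1/\epsilon$ are $n^{o(1)}$, it needs capacities only $n^{o(1)}$ times the largest individual usage. In this regime, deterministic truthfulness with polynomial communication costs an arbitrarily small fraction of the welfare, even when all SLA terms are private. It remains open whether polylogarithmic capacities suffice, and whether the provider's computation can be made polynomial.

## References

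[1] R. Yu, H. Gu, X. Wang, F. Zhou, G. Xue, and D. Yang, "EA-Market: Empowering Real-Time Big Data Applications with Short-Term Edge SLA Leases," in *IEEE ICCCN*, 2023.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-Competitive On-Line Routing," in *IEEE FOCS*, 1993.

[3] Y. Bartal, R. Gonen, and N. Nisan, "Incentive Compatible Multi Unit Combinatorial Auctions," in *TARK*, 2003.

[4] P. Briest, P. Krysta, and B. Vöcking, "Approximation Techniques for Utilitarian Mechanism Design," in *ACM STOC*, 2005.

[5] Y. Azar, I. Gamzu, and S. Gutner, "Truthful Unsplittable Flow for Large Capacity Networks," in *ACM SPAA*, 2007.

[6] P. Krysta, O. Telelis, and C. Ventre, "Mechanisms for Multi-unit Combinatorial Auctions with a Few Distinct Goods," *J. Artif. Intell. Res.*, vol. 53, 2015.

[7] R. Lavi and C. Swamy, "Truthful and Near-Optimal Mechanism Design via Linear Programming," *J. ACM*, vol. 58, 2011.

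[8] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly Private Convex Programming," in *ACM-SIAM SODA*, 2016.

[9] N. Nisan and I. Segal, "The Communication Requirements of Efficient Allocations and Supporting Prices," *J. Econ. Theory*, vol. 129, 2006.

[10] S. Agrawal, Z. Wang, and Y. Ye, "A Dynamic Near-Optimal Algorithm for Online Linear Programming," *Oper. Res.*, vol. 62, 2014.

[11] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer, "No-Regret Learning Under Adversarial Resource Constraints: A Spending Plan Is All You Need!" arXiv:2506.13244, 2025.

[12] A. V. Goldberg and J. D. Hartline, "Competitiveness via Consensus," in *ACM-SIAM SODA*, 2003.

[13] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan, "Derandomization of Auctions," in *ACM STOC*, 2005.

[14] O. Korten, "The Hardest Explicit Construction," in *IEEE FOCS*, 2021.

[15] L. Chen, S. Hirahara, and H. Ren, "Symmetric Exponential Time Requires Near-Maximum Circuit Size," in *ACM STOC*, 2024.

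[16] Z. Li, "Symmetric Exponential Time Requires Near-Maximum Circuit Size: Simplified, Truly Uniform," in *ACM STOC*, 2024.

[17] J.-Y. Cai, "$S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$," *J. Comput. Syst. Sci.*, vol. 73, 2007.

[18] L. Blumrosen and N. Nisan, "On the Computational Power of Demand Queries," *SIAM J. Comput.*, vol. 39, 2009.

[19] S. Dobzinski, S. Ron, and J. Vondrák, "On the Hardness of Dominant Strategy Mechanism Design," in *ACM STOC*, 2022.

[20] F. V. Qiu, "The Hardness of Dominant Strategy Mechanism Design, Revisited," arXiv:2610.06773, 2026.
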